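# Enforcing Delayed Opacity Online: Maximal Sensor Activation Without a Container

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Baldi, Yu and Yin obtain a maximal sensor activation policy for $K$-delayed opacity from a container of all opacity-preserving policies. This container can have $2^{\Omega(K)}$ states for a four-state system. We solve the same problem online, storing one counter for each of the $N$ system states. Each decision takes time polynomial in the system size and $\log(K+2)$ if every state can reach a non-secret state, if $K\le 1$, or if the number of sensors is fixed. In general there is an additional factor $2^\delta$, where $\delta$ is at most the number of sensors and at most the largest finite distance to the set of non-secret states. We also prove lower bounds that apply to every maximal policy. For each fixed $K\ge2$, computing the first decision is NP-hard, even if only one state cannot reach a non-secret state. Under the Strong Exponential Time Hypothesis, the base $2$ cannot be lowered for all $K$. Finally, $(K+2)^N$ policy states always suffice, while $\lfloor K/N^2\rfloor^{N-3}$ can be necessary for $N\ge5$.

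**Index Terms:** Discrete event systems, opacity, delayed observations, online sensor activation, complexity.

## I. Introduction

A partially observed discrete event system is opaque if an eavesdropper can never be certain that its state is secret [2]. A defender can enforce opacity by switching sensors on and off, and would like to keep as many of them on as possible. Cassez, Dubreil and Marchand [3] represented all such dynamic masks by a game of exponential size. Most permissive observers [4], [5] and the infinite-step construction of [6] also represent all policies offline. A recent survey is [7].

The closest work is that of Wang, Baldi, Yu and Yin [1], who let the defender delay observations by up to $K$ steps. Their Theorem 1 verifies the resulting $K$-delayed opacity with a delay observer. Their Theorem 2 produces a maximal policy by building a container of all safe policies, pruning it to a fixed point, and choosing decisions greedily. Both structures can be exponential in $K$, hence doubly exponential in the input length (Example 1).

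This paper asks two questions: i) can a maximal policy be executed without building such a structure? ii) which costs are unavoidable for every solution?

Our main result, Theorem 2, answers the first question under the assumptions of [1]. We replace the fixed point by a local test, and we find a maximal decision by searching only among the labels of one shortest path. With $M$ the size of the system, the costs are as follows.

| Systems | Operations per observation | Lower bound |
|---|---|---|
| Every state can reach a non-secret state; any $K$ | $O((\delta+1)M)$ | |
| All systems; $K\le1$ | $O((\delta+1)M)$ | |
| All systems; any $K$ | $O(2^\delta M)$ | NP-hard for each $K\ge2$; base 2 optimal under SETH |

The case $K=0$ is ordinary opacity. To our knowledge, the polynomial bound is new even there. Theorems 3 and 4 answer the second question. In particular, an explicit maximal policy can require exponentially many states on systems where each online decision takes polynomial time. As a by-product, Theorem 1 verifies a given policy for all $K$ at once.

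Several ideas come from earlier work. Online computation under partial observation appears in [8] for supervisory control, and in [9], [10] for sensor activation aimed at control and detectability. Keeping a worst-case counter per state is familiar from diagnosis [4] and window games [11]. The argument that locally maximal decisions give a maximal policy is the greedy argument of [1]. Verification independent of $K$ is known for the different notion of $K$-step opacity [12].

Section II fixes the model, and Section III analyzes delayed opacity. Section IV gives the online synthesis, Section V proves the lower bounds, and Section VI concludes.

## II. Preliminaries

Let $G=(X,E,\alpha,X_0)$ be a nondeterministic finite automaton with $N$ states, $X_0\neq\emptyset$, and secret states $X_S\subseteq X$. We write $\alpha(\iota,s)$ for the states reached from $\iota\subseteq X$ by the string $s$, and $\alpha(s)=\alpha(X_0,s)$. As in [1], the language $\mathcal L(G)=\{s:\alpha(s)\ne\emptyset\}$ is assumed *live*: each of its strings has a proper extension in it. The events are partitioned as $E=E_o\cup E_{uo}$, with one sensor for each event of $E_o$.

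Let $M$ be the total number of states, events and transitions. Running times count operations on integers of $O(\log(K+M))$ bits.

A *sensor activation policy* is a map $\pi:E_o^*\to2^{E_o}$. Its projection is given by $P_\pi(\epsilon)=\epsilon$ and
$$
P_\pi(se)=\begin{cases}P_\pi(s)e,& e\in\pi(P_\pi(s)),\\ P_\pi(s),&\text{otherwise.}\end{cases}
$$
A *history* is a word $w\in P_\pi(E^*)$. Its *hidden set* and its *estimate* are
$$
H_w=E\setminus\pi(w),\qquad \hat X(w)=\bigcup_{P_\pi(s)=w}\alpha(s).
$$

In [1], a policy is given by a deterministic automaton $(Q,E,\omega,q_0)$ with decisions $\Theta:Q\to2^{E_o}$, in which unmonitored events do not change the state. This corresponds to $\pi(w)=\Theta(\omega(q_0,w))$. We call the policy *finite-state* if $Q$ can be taken finite.

Let $C$ be the set of states from which $X\setminus X_S$ is reachable, possibly by the empty path. States outside $C$ are *traps*. Traps are secret, and all their successors are traps. The system is *trap-free* if $C=X$. Let $d$ be the largest distance from a state of $C$ to $X\setminus X_S$, with $d=0$ if $C=\emptyset$, and put
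$$
\delta=\min\{d,|E_o|\}\le |X_S|.
$$

## III. Analysis of Delayed Opacity

### A. $K$-delayed Opacity and Ages

The following is Definition 2 of [1], with its delay operator written out.

**Definition 1.** The language $\mathcal L(G)$ is *$K$-delayed opaque* under $\pi$ if the following holds for every $s\in\mathcal L(G)$ with $|s|\ge K$ and $\alpha(s)\subseteq X_S$. There are a prefix $t$ of $s$ with $|t|\ge|s|-K$ and a string $s'\in\mathcal L(G)$ such that $P_\pi(s')=P_\pi(t)$ and $\alpha(s')\not\subseteq X_S$. In this case we call $\pi$ *safe*.

Call $s\in\mathcal L(G)$ *exposed* if $\hat X(P_\pi(s))\subseteq X_S$. An exposed string satisfies $\alpha(s)\subseteq X_S$. Thus $\pi$ is unsafe exactly when some string of $\mathcal L(G)$ has $K+1$ consecutive exposed prefixes.

Define the *age* of a string by $\ell(\epsilon)=0$, with $\ell(se)=\ell(s)+1$ if $s$ is exposed and $\ell(se)=0$ otherwise. Then
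$$
\pi\text{ is safe}\iff \ell(s)<K\text{ for every exposed }s. \tag{1}
$$

**Example 1.** Let $E_o=\{a,b,c\}$, $E_{uo}=\{u\}$, $X_0=\{x\}$ and $X_S=\{x,y,y'\}$, with transitions
$$
x\xrightarrow{a,b}x,\quad x\xrightarrow{b}y\xrightarrow{u}y'\xrightarrow{a,b}y,\quad x,y',z\xrightarrow{c}z .
$$
Suppose all sensors are on and $w\in\{a,b\}^k$ is observed, where $2k<K$. All strings so far are exposed. The paths to $y$ have lengths $2k-j$, one for each position $j$ with $w_j=b$.

The delay observer of [1] stores all the pairs $(y,K-2k+j)$, and these determine $w$. The resulting $2^k$ states also belong to the container, because switching every sensor off at the next observation is safe. Both structures therefore have at least $2^{\lfloor (K-1)/2\rfloor}$ states. In particular, the bound $O(2^{2N})$ stated in [1] for the delay observer does not hold uniformly in $K$. $\square$

### B. Age Vectors

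Only the largest age at each state matters. A string $s\in\mathcal L(G)$ is an *entry string* of a history $w$ if $P_\pi(s)=w$ and no proper prefix of $s$ has projection $w$. The *age vector* of $w$ is
$$
\lambda_w(x)=\sup\{\ell(s): s\text{ is an entry string of }w,\ x\in\alpha(s)\},
$$
where $\sup\emptyset=-\infty$. Thus $\lambda_\epsilon$ is $0$ on $X_0$ and $-\infty$ elsewhere.

For a vector $\lambda$, let $\operatorname{supp}\lambda=\{x:\lambda(x)\ge0\}$. Throughout, a hidden set $H$ satisfies $E_{uo}\subseteq H\subseteq E$. An *$H$-path* is a possibly empty path with all labels in $H$. Let $\phi(\lambda,H)$ be the set of states reachable from $\operatorname{supp}\lambda$ by $H$-paths, and put
$$
\lambda^H(x)=\sup\{\lambda(x')+k:\ x'\in\operatorname{supp}\lambda,\text{ an $H$-path of length $k$ leads from $x'$ to $x$}\}.
$$
For $e\notin H$, abbreviate $\phi=\phi(\lambda,H)$ and define
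$$
\operatorname{next}(\lambda,H,e)(x')=
\begin{cases}
-\infty,&x'\notin\alpha(\phi,e),\\
0,&x'\in\alpha(\phi,e),\ \phi\not\subseteq X_S,\\
1+\max\{\lambda^H(x):x\in\phi,\ x'\in\alpha(x,e)\},&\text{otherwise.}
\end{cases}
$$
We will use the condition
$$
\phi(\lambda,H)\not\subseteq X_S\quad\text{or}\quad \lambda^H(x)<K\ \text{ for all }x\in X. \tag{A1}
$$

**Lemma 1.** For every history $w$ and every $e\in\pi(w)$,
$$
\hat X(w)=\phi(\lambda_w,H_w),\qquad \lambda_{we}=\operatorname{next}(\lambda_w,H_w,e).
$$
Moreover, $\pi$ is safe if and only if $(\lambda_w,H_w)$ satisfies (A1) for every history $w$.

*Proof.* The strings of $\mathcal L(G)$ with projection $w$ are those of the form $sh$, where $s$ is an entry string of $w$ and $h\in H_w^*$. This gives the first identity. The entry strings of $we$ are the corresponding strings $she\in\mathcal L(G)$.

If $\hat X(w)\not\subseteq X_S$, no such $sh$ is exposed, so $\ell(she)=0$. Otherwise all of them are exposed and $\ell(sh)=\ell(s)+|h|$. In that case $\lambda_w^{H_w}(x)$ is the supremum of the ages of the strings that have projection $w$ and reach $x$. The second identity follows, and the last assertion follows from (1). $\blacksquare$

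### C. Verification for All Delays

For a finite-state policy, form the usual observer, whose states are the pairs $(q,\iota)=(\omega(q_0,w),\hat X(w))$ for histories $w$.

The *exposure graph* has a vertex $(x,q,\iota)$ whenever $(q,\iota)$ is an observer state and $x\in\iota\subseteq X_S$. A transition $x\xrightarrow{e}x'$ gives an edge from $(x,q,\iota)$ to $(x',q',\iota')$, provided the latter is a vertex. Here $(q',\iota')$ is the observer's $e$-successor of $(q,\iota)$ if $e\in\Theta(q)$, and is $(q,\iota)$ otherwise. Let $K^*$ be the supremum of the number of vertices on a walk, with $K^*=0$ for the empty graph.

**Theorem 1.** A finite-state policy is safe for delay $K$ if and only if $K\ge K^*$. The value $K^*\in\mathbb N\cup\{\infty\}$ is computable in time $|Q|\,2^N\operatorname{poly}(M,\log|Q|)$.

*Proof.* (Sufficiency): If a string has $K+1$ consecutive exposed prefixes, any run on it gives a walk with $K+1$ vertices. Hence $K<K^*$.

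(Necessity): Take a walk with $K+1$ vertices, starting at $(x,\omega(q_0,w),\hat X(w))$. Some string $s$ with projection $w$ reaches $x$. Appending the labels of the walk to $s$ gives $K+1$ consecutive exposed prefixes.

The observer has at most $|Q|2^N$ states. If the exposure graph has a cycle, then $K^*=\infty$. Otherwise $K^*$ is found by a longest-path computation. $\blacksquare$

## IV. Online Synthesis of a Maximal Sensor Activation Policy

Write $\pi\subseteq\pi'$ if $\pi(P_\pi(s))\subseteq\pi'(P_{\pi'}(s))$ for all $s\in E^*$. Write $\pi\subset\pi'$ if, in addition, some inclusion is strict.

**Problem 1** ([1]). Given $G$, $X_S$ and $K$, find a safe policy $\pi$ such that no safe policy $\pi'$ satisfies $\pi\subset\pi'$.

Our results hold whether Problem 1 ranges over all policies or only over finite-state ones. The solution we construct is finite-state and maximal among all policies. The competitors used in Section V are finite-state whenever the given policy is.

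### A. A Local Test

A hidden set $H$ is *admissible* at $\lambda$ if it satisfies (A1) and
$$
\text{for each }e\notin H,\quad \alpha(\phi(\lambda,H),e)\text{ is empty or meets }C. \tag{A2}
$$
A vector is *viable* if its entries lie in $\{-\infty,0,\dots,K\}$ and its support is empty or meets $C$.

**Lemma 2.**

i) A policy is safe if and only if $H_w$ is admissible at $\lambda_w$ for every history $w$.

ii) If $H$ is admissible at $\lambda$ and $e\notin H$, then $\operatorname{next}(\lambda,H,e)$ is viable.

iii) The set $E$ is admissible at every viable vector.

iv) If $X_0\cap C=\emptyset$, no policy is safe.

*Proof.* Suppose that, for some history $v$, the set $\operatorname{supp}\lambda_v$ is nonempty and consists of traps. Every string of $\mathcal L(G)$ whose projection begins with $v$ extends an entry string of $v$, so it reaches only traps. All these strings are therefore exposed. By liveness, an entry string of $v$ can be extended by $K$ events, so the policy is unsafe.

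Taking $v=\epsilon$ proves iv). Taking $v=we$ shows that a safe policy satisfies (A2) at every history, which gives i) by Lemma 1.

In ii), condition (A1) bounds the entries and (A2) gives the condition on the support. In iii), (A2) is vacuous. The first alternative of (A1) holds if the support meets $C$, and the second holds if it is empty. $\blacksquare$

Thus an admissible decision never leads to a dead end, and no pruning is needed. It remains to find an inclusion-minimal admissible set. Deleting hidden events one at a time does not work, because admissibility is not monotone.

**Example 2.** Let $x_0\xrightarrow{a}x_1\xrightarrow{a}x_0$ and $x_1\xrightarrow{b}t\xrightarrow{b}t$, with $X_0=\{x_0\}$, $X_S=\{t\}$ and $E=E_o$. At $\lambda_\epsilon$, the sets $\emptyset$ and $\{a,b\}$ are admissible, but $\{a\}$ violates (A2). $\square$

### B. Selection of a Maximal Decision

Fix a viable $\lambda$ and write $\phi(H)=\phi(\lambda,H)$. We separate the events that are hidden by choice from those that (A2) then forces us to hide. For $B\subseteq E_o$, define
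$$
\begin{aligned}
U(B)&=\{e\in E:\alpha(\phi(E_{uo}\cup B),e)\cap C\ne\emptyset\},\\
J(B)&=E_{uo}\cup B\cup(E\setminus U(B)),\\
F(B)&=\{e\in E\setminus U(B):\alpha(\phi(J(B)),e)\neq\emptyset\},\\
H(B)&=E_{uo}\cup B\cup F(B).
\end{aligned}
$$
The map $U$ is monotone, and $H(B)\subseteq J(B)$.

**Lemma 3.** Let $E_{uo}\cup B\subseteq H\subseteq J(B)$. Then:

i) $\phi(H)\cap C=\phi(E_{uo}\cup B)\cap C$;

ii) $H$ satisfies (A2) if and only if $H(B)\subseteq H$.

*Proof.* i) Consider an $H$-path from $\operatorname{supp}\lambda$ to $C$. All its states lie in $C$. If one of its edges starts in $\phi(E_{uo}\cup B)$, its label belongs to $U(B)\cap J(B)\subseteq E_{uo}\cup B$. That edge therefore also ends in $\phi(E_{uo}\cup B)$. Induction along the path gives one inclusion, and the other is immediate.

ii) An edge into $C$ starts in $C$. By i), $\alpha(\phi(H),e)$ thus meets $C$ exactly when $e\in U(B)$. So (A2) says that every event outside $U(B)$ that is enabled in $\phi(H)$ belongs to $H$.

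(Sufficiency): Such an event lies in $F(B)$, because $\phi(H)\subseteq\phi(J(B))$. Hence it lies in $H$.

(Necessity): Under (A2), every event of $J(B)$ enabled in $\phi(H)$ lies in $H$. Hence $\phi(H)=\phi(J(B))$, and then $F(B)\subseteq H$. $\blacksquare$

Call $B$ *good* if $H(B)$ satisfies (A1). By Lemma 3, $H(B)$ is then admissible.

**Lemma 4.** If $B$ is an inclusion-minimal good set, then $H(B)$ is an inclusion-minimal admissible set.

*Proof.* Let $H'\subseteq H(B)$ be admissible, and put $B'=B\cap H'$. The set $F(B)$ is disjoint from $U(B)$, which contains $U(B')$. Therefore
$$
E_{uo}\cup B'\subseteq H'\subseteq E_{uo}\cup B'\cup F(B)\subseteq J(B').
$$
By Lemma 3, $H(B')\subseteq H'$, and these two sets reach the same states of $C$.

In particular they reach the same non-secret states, and $\lambda^{H(B')}\le\lambda^{H'}$. Either alternative of (A1) therefore passes from $H'$ to $H(B')$, so $B'$ is good. Minimality gives $B'=B$, and hence $H(B)\subseteq H'$. $\blacksquare$

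**Lemma 5.** Suppose that $G$ is trap-free or $K\le1$. If $\emptyset$ is not good, then every superset in $E_o$ of a good set is good.

*Proof.* Suppose some $B$ satisfies $\lambda^{H(B)}<K$ at every state. We show that $F(\emptyset)\subseteq F(B)$.

If $G$ is trap-free, Lemma 3 i) gives $\phi(J(\emptyset))=\phi(E_{uo})$. Every event enabled there lies in $U(\emptyset)$, so $F(\emptyset)=\emptyset$.

If $K\le1$, no event of $H(B)$ is enabled in $\operatorname{supp}\lambda$, since otherwise some entry of $\lambda^{H(B)}$ would be at least $1$. Hence $\phi(E_{uo}\cup B)=\phi(E_{uo})$ and $U(B)=U(\emptyset)$. This gives $J(\emptyset)\subseteq J(B)$, and so $F(\emptyset)\subseteq F(B)$.

In both cases $H(\emptyset)\subseteq H(B)$, so $\lambda^{H(\emptyset)}<K$ and $\emptyset$ is good, a contradiction. Consequently, a set $B$ is good exactly when $\phi(H(B))\not\subseteq X_S$. By Lemma 3 i), this is equivalent to $\phi(E_{uo}\cup B)\not\subseteq X_S$, which is monotone in $B$. $\blacksquare$

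### C. The Online Policy

All ties in the following algorithm are broken by a fixed rule.

> **Algorithm 1: Online maximal sensor activation**
>
> Set $\lambda\gets\lambda_\epsilon$ and repeat:
>
> 1. If $\emptyset$ is good, set $B\gets\emptyset$ and go to step 5.
> 2. Find a shortest path from $\operatorname{supp}\lambda$ to $X\setminus X_S$. Let $W$ be the set of its labels that lie in $E_o$.
> 3. If $G$ is trap-free or $K\le1$, set $B\gets W$. For each $e\in W$ in turn, delete $e$ from $B$ if $B\setminus\{e\}$ is good.
> 4. Otherwise, let $B$ be a good subset of $W$ of least cardinality.
> 5. Monitor $E\setminus H(B)$. On observing $e$, set $\lambda\gets\operatorname{next}(\lambda,H(B),e)$.

**Theorem 2.** Let $\mathcal L(G)$ be live and let $K\ge0$ be given in binary. Problem 1 has a solution if and only if $X_0\cap C\ne\emptyset$. In that case Algorithm 1 executes a solution in polynomial space. The first decision, and each later update and decision, take

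i) $O((\delta+1)M)$ operations if $G$ is trap-free or $K\le1$;

ii) $O(2^\delta M)$ operations in general, hence $O(M)$ for a fixed number of sensors.

The executed policy is finite-state, with at most $(K+2)^N$ states.

*Proof.* Necessity of $X_0\cap C\neq\emptyset$ is Lemma 2 iv). Assume this condition, so that $\lambda_\epsilon$ is viable.

*Each decision is minimal admissible.* Let $\lambda$ be viable. If its support is empty, then $\emptyset$ is good. So whenever step 2 is reached, the support meets $C$, the path exists, and $|W|\le\delta$. The set $W$ is good, because the path is an $H(W)$-path to a non-secret state.

Steps 1 and 4 clearly return minimal good sets. Step 3 returns a good set $B$. Suppose a proper subset $B'$ were good, and take $e\in B\setminus B'$. When $e$ was examined, the current set without $e$ contained $B'$. It was good by Lemma 5, so $e$ would have been deleted. Thus $B$ is minimal in this case too.

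By Lemma 4, $H(B)$ is a minimal admissible set. By Lemma 2 ii), the next vector is again viable.

*Safety.* The algorithm therefore defines a policy $\pi$. By Lemma 1, the vector stored after history $w$ is $\lambda_w$. By Lemma 2 i), $\pi$ is safe.

*Maximality.* Suppose that $\pi\subset\pi'$ and $\pi'$ is safe. Let $s\in E^*$ be a shortest string on which their decisions differ. Both policies project $s$ to the same history $w$, and they agree on all proper prefixes of $w$. By Lemma 1, they have the same vector $\lambda_w$. By Lemma 2 i), $E\setminus\pi'(w)$ is admissible at $\lambda_w$. It is strictly contained in $E\setminus\pi(w)$, which contradicts minimality.

*Cost.* One backward search computes $C$. For a given $B$, a constant number of graph searches compute $H(B)$ and $\phi(H(B))$. If $\phi(H(B))\subseteq X_S$, a reachable $H(B)$-cycle makes (A1) fail. In the absence of such a cycle, $\lambda^{H(B)}$ is computed in topological order.

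Hence a goodness test takes $O(M)$ operations, as do step 2 and the update. Step 3 makes at most $\delta$ tests. Step 4 makes at most $2^\delta$ tests and reuses its space. Finally, the decision and the update are determined by $\lambda\in\{-\infty,0,\dots,K\}^N$ and the observed event, so these vectors serve as policy states. $\blacksquare$

**Example 3.** Take Example 1 with $K=4$. All sensors are on at $\epsilon$ and after $b$. After $ba$, the ages are $\lambda(x)=2$ and $\lambda(y)=3$. Then $\lambda^{\{u\}}(y')=4$, so $\emptyset$ is not good. Step 2 finds $x\xrightarrow{c}z$, and only sensor $c$ is switched off. After $aa$, in contrast, all sensors stay on. $\square$

## V. Lower Bounds for Maximal Policies

Problem 1 does not require a solution to be greedy: a policy may hide more now in order to monitor more later. The bounds below hold for all solutions.

### A. Time per Decision

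The Strong Exponential Time Hypothesis (SETH) [13] asserts that for every $\varepsilon\in(0,1)$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $(2-\varepsilon)^n\operatorname{poly}(n)$.

**Theorem 3.** Consider the task of outputting $\pi(\epsilon)$ for some solution $\pi$ of Problem 1, restricted to solvable instances in which $G$ is deterministic, $E=E_o$, and there is exactly one trap.

i) The task is NP-hard for every fixed $K\ge2$.

ii) Under SETH, for every $\varepsilon\in(0,1)$ there is a fixed $K$ for which it cannot be done in time $(2-\varepsilon)^\delta\operatorname{poly}(M)$.

*Proof.* Let $\Phi$ be a CNF formula over $V=\{v_1,\dots,v_n\}$. Clause $j$ has disjoint sets $V_j^-$ and $V_j^+$ of negated and unnegated variables. A set $T\subseteq V$ of true variables satisfies it if $V_j^-\not\subseteq T$ or $V_j^+\cap T\ne\emptyset$.

Call $\Phi$ *$K$-restricted* if each clause has either $|V_j^-|<K$, or $|V_j^-|=K$ and $V_j^+=\emptyset$. Satisfiability of such formulas is NP-hard for every $K\ge2$: in an arbitrary formula, replace each literal $\neg v$ by a new variable $v'$ and add the clause $\neg v\vee\neg v'$. Also, every $k$-CNF formula is $(k+1)$-restricted as it stands.

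*Construction.* Let $K\ge2$ and let $\Phi$ be $K$-restricted. The events are $V\cup\Gamma\cup\{g,u\}$, where $\Gamma$ contains one event $c_j$ per clause. Let $\sigma_j$ be the word listing $V_j^-$ in increasing order.

There is a *tree state* $q_\sigma$ for each $\sigma\in V^*$ that has length at most one or is a prefix of some $\sigma_j$. The other states are $p_0,\dots,p_n,f,t$. The transitions are
$$
\begin{aligned}
&q_\sigma\xrightarrow{v}q_{\sigma v}\ \ (\text{when both states exist}),\\
&q_{\sigma_j}\xrightarrow{c_j}t,\qquad q_v\xrightarrow{c_j}f\ \ (v\in V_j^+),\qquad p_n\xrightarrow{c_j}f,\\
&q_\sigma\xrightarrow{g}p_0,\qquad f\xrightarrow{g}p_0,\qquad p_{i-1}\xrightarrow{v_i}p_i,\\
&f\xrightarrow{u}t,\qquad p_n\xrightarrow{u}t,\qquad t\xrightarrow{u}t .
\end{aligned}
$$
The initial state is $q_\epsilon$, and $p_n$ is the only non-secret state. The system is deterministic and live, and its size is polynomial in that of $\Phi$. Its only trap is $t$, and $\delta=n+1$. By Theorem 2, a solution exists.

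Let $\pi$ be any solution. Two facts hold at every history $w$.

(F1) If $\hat X(w)$ meets $\{f,p_n,t\}$, then $u\in H_w$ and $p_n\in\hat X(w)$. Indeed, $u$ leads only to $t$, so (A2) forces it to be hidden. The loop at $t$ then excludes the second alternative of (A1).

(F2) If $p_n\in\hat X(w)$ and $\operatorname{supp}\lambda_w$ contains no $p_i$, then $\pi(w)\subseteq\Gamma$. Indeed, a hidden path to $p_n$ uses $g$ and all of $V$, and $u$ is hidden by (F1).

We claim that
$$
\Phi\text{ is satisfiable}\iff p_n\notin\hat X(\epsilon). \tag{2}
$$
The right side can be tested in linear time from $\pi(\epsilon)$, so (2) implies both i) and ii).

(Sufficiency): Let $p_n\notin\hat X(\epsilon)$. By (F1), $t\notin\hat X(\epsilon)$. Put $T=H_\epsilon\cap V$, and suppose that $V_j^-\subseteq T$. Then $q_{\sigma_j}\in\hat X(\epsilon)$, and $c_j$ is monitored because $t\notin\hat X(\epsilon)$. By (A2), some $c_j$-transition leads from $\hat X(\epsilon)$ to $f$. It starts at a state $q_v$ with $v\in V_j^+$, and $q_v\in\hat X(\epsilon)$ implies $v\in T$. Hence $T$ satisfies $\Phi$.

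(Necessity): Let $T$ satisfy $\Phi$, and suppose that $p_n\in\hat X(\epsilon)$. We first show that $p_n\in\hat X(w)$ and $\pi(w)\subseteq\Gamma$ for every history $w$. For $w=\epsilon$, use (F2). If the assertion holds for $w$ and $e\in\pi(w)$, then $f\in\operatorname{supp}\lambda_{we}\subseteq\{f,t\}$. So (F1) and (F2) give it for $we$.

Define $\pi'(\epsilon)=E\setminus T$ and $\pi'(w)=\Gamma$ for $w\neq\epsilon$. Then $\pi\subset\pi'$. We show that $\pi'$ is safe, which contradicts the maximality of $\pi$.

At the empty history, the hidden paths of $\pi'$ stay in the tree. A hidden path of length $K$ or more would spell $\sigma_j$ for a clause with $V_j^+=\emptyset$ and $V_j^-\subseteq T$. No such clause exists, so (A1) holds at $\epsilon$.

After the first observed event, the support is empty or contains a state other than $t$. This is clear for events in $V\cup\{g\}$, and $u$ is not enabled in the tree. If $c_j$ leads to $t$, then $V_j^-\subseteq T$. Hence some $v\in V_j^+$ lies in $T$, and $c_j$ also leads to $f$.

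Every state other than $t$ reaches $p_n$ by events of $V\cup\{g\}$, which are now hidden. So the estimate is empty or contains $p_n$. This property persists, since every event of $\Gamma$ takes $p_n$ to $f$. Thus (A1) holds at every history of $\pi'$, and $\pi'$ is safe by Lemma 1. $\blacksquare$

**Remark 1.** A solution of Problem 1 can be executed in polynomial time per observation on all solvable instances if and only if P = NP. One direction is Theorem 3. For the other, goodness is testable in polynomial time, so step 4 of Algorithm 1 takes polynomial time if P = NP.

### B. Number of Policy States

**Theorem 4.** For every $N\ge5$ there is a live, trap-free system with $N$ states, two observable events and one unobservable event that has the following property. For every $K\ge N^2$, every finite-state solution of Problem 1 has at least $\lfloor K/N^2\rfloor^{N-3}$ states.

*Proof.* Put $r=N-3$, $E_o=\{a,b\}$ and $E_{uo}=\{u\}$. The states are $x_1,\dots,x_r,y,p,z$. All $x_i$ are initial, and only $z$ is non-secret. The transitions are
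$$
x_i\xrightarrow{a,b}x_{i+1}\ (i<r),\quad x_r\xrightarrow{a}x_1,\quad x_r\xrightarrow{b}y\xrightarrow{u}x_1,\quad y\xrightarrow{b}p\xrightarrow{a}z\xrightarrow{u}z .
$$
Call $w\in\{a,b\}^*$ *plain* if it has no factor $bb$. For $1\le i\le r$, put
$$
A_i(w)=|w|+\bigl|\{j: j\equiv i \ (\mathrm{mod}\ r),\ w_j=b\}\bigr|,\qquad A(w)=\max_iA_i(w).
$$

Let $\pi$ be a solution, and let $w$ be a plain word such that $\pi$ monitors both events at every proper prefix of $w$. We claim that
$$
\pi(w)=\{a,b\}\iff A(w)<K. \tag{3}
$$

Suppose both sensors are also on at $w$. Each initial state then has a unique run with observation $w$, apart from an optional final $u$. The run from $x_{r+1-i}$ leaves $x_r$ exactly at the positions $j\equiv i\pmod r$. Including any final $u$, its length is $A_i(w)$. No such run visits $p$ or $z$, and the same holds for every prefix of $w$, so ages equal lengths. Thus $\{u\}$ satisfies (A1) at $\lambda_w$ exactly when $A(w)<K$. This proves the forward implication of (3).

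Conversely, let $A(w)<K$ and suppose that $\pi(w)\ne\{a,b\}$. The support of $\lambda_w$ is a nonempty subset of $\{x_1,\dots,x_r,y\}$. If exactly one of $a,b$ is hidden, hidden paths reach a hidden cycle but not $z$, which violates (A1). So $\pi(w)=\emptyset$.

Let $\pi'$ monitor both events at $w$, monitor nothing at proper extensions of $w$, and agree with $\pi$ elsewhere. Then $\pi\subset\pi'$. Condition (A2) is automatic in a trap-free system, so $\pi'$ is safe by Lemma 2 i)–iii). This contradiction proves (3).

The function $A$ increases strictly along prefixes. By induction, (3) therefore applies to every plain word whose proper prefixes all have $A<K$.

Now put $m=\lfloor K/N^2\rfloor$, $\rho_0=a^r$ and $\rho_i=a^{i-1}ba^{r-i}$ for $1\le i\le r$. Consider the $m^r$ words
$$
w=\rho_0^{k_0}\rho_1^{k_1}\cdots\rho_{r-1}^{k_{r-1}},\qquad 0\le k_i<m .
$$
They are plain and do not end in $b$. They satisfy $A_r(w)=r\sum_jk_j$ and $A_i(w)=A_r(w)+k_i$ for $1\le i<r$. Hence the vector $(A_1(w),\dots,A_r(w))$ determines all the $k_i$, and its coordinates differ from each other by less than $m$.

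Take two distinct words $w,w'$ of this form, ordered so that $A_i(w)>A_i(w')$ for some $i$. Appending $\rho_i^m$ keeps both words plain. It adds $rm$ to every coordinate and a further $m$ to coordinate $i$, which becomes the largest in both words. Therefore
$$
A(w'\rho_i^m)<A(w\rho_i^m)\le(r^2+1)(m-1)+(r+1)m<N^2m\le K .
$$
Let $v=\rho_i^ma^{j}$, where $j=K-A(w\rho_i^m)$. Then $A(wv)=K$ and $A(w'v)<K$. By (3), both $wv$ and $w'v$ are histories, and $\pi(wv)\ne\pi(w'v)$. So $w$ and $w'$ lead to different policy states, and there are at least $m^r$ states. $\blacksquare$

**Remark 2.** For $K=2^N$, every explicit solution for this family has $2^{\Omega(N^2)}$ states, whereas Algorithm 1 uses $O(N)$ operations per observation. When $N\to\infty$ and $\log K/\log N\to\infty$, Theorems 2 and 4 determine the worst-case memory of a maximal policy as $(1+o(1))N\log_2K$ bits.

## VI. Conclusion

A maximal policy for $K$-delayed opacity can be executed from a single age vector, with no container and no fixed-point computation. Each decision takes polynomial time for trap-free systems, for $K\le1$, and for a fixed number of sensors. With an unbounded number of sensors, one trap and delay two already make the first decision NP-hard. Explicit maximal policies can be exponentially large even without traps. These results concern maximality under inclusion, and it remains open whether numerical sensing objectives admit similar online algorithms.

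## References

[1] J. Wang, S. Baldi, W. Yu, and X. Yin, "Enforcing opacity in discrete event systems via delayed observations," arXiv:2608.06489, 2026.

[2] A. Saboori and C. N. Hadjicostis, "Notions of security and opacity in discrete event systems," in *Proc. IEEE CDC*, 2007, pp. 5056–5061.

[3] F. Cassez, J. Dubreil, and H. Marchand, "Synthesis of opaque systems with static and dynamic masks," *Formal Methods in System Design*, vol. 40, pp. 88–115, 2012.

[4] E. Dallal and S. Lafortune, "On most permissive observers in dynamic sensor activation problems," *IEEE Trans. Autom. Control*, vol. 59, no. 4, pp. 966–981, 2014.

[5] X. Yin and S. Lafortune, "A general approach for optimizing dynamic sensor activation for discrete event systems," *Automatica*, vol. 105, pp. 376–383, 2019.

[6] X. Yin and S. Li, "Synthesis of dynamic masks for infinite-step opacity," *IEEE Trans. Autom. Control*, vol. 65, no. 4, pp. 1429–1441, 2020.

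[7] X. Yin, "Opacity in discrete event systems: A perspective and overview," arXiv:2602.22713, 2026.

[8] M. Heymann and F. Lin, "On-line control of partially observed discrete event systems," *Discrete Event Dynamic Systems*, vol. 4, 1994.

[9] W. Wang, S. Lafortune, F. Lin, and A. R. Girard, "An online algorithm for minimal sensor activation in discrete event systems," in *Proc. IEEE CDC*, 2009.

[10] S. Shu, Z. Huang, and F. Lin, "Online sensor activation for detectability of discrete event systems," *IEEE Trans. Autom. Sci. Eng.*, vol. 10, no. 2, 2013.

[11] P. Hunter, G. A. Pérez, and J.-F. Raskin, "Looking at mean-payoff through foggy windows," arXiv:1504.02947, 2015.

[12] J. Balun and T. Masopust, "Verifying weak and strong $k$-step opacity in discrete-event systems," arXiv:2204.01286, 2022.

[13] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, vol. 62, no. 2, pp. 367–375, 2001.
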